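# When does a folded Stiefel prior remember orthogonality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To cluster $n$ points into $R$ groups, Chrétien and Guedj use a prior obtained by taking the entrywise absolute value of a uniform Stiefel matrix and adding Gaussian noise of standard deviation $\mu$. We ask whether a draw from this prior retains any trace of the orthogonality of the latent matrix. For $R=o(\sqrt n)$ we prove that the answer changes at the noise level
$$\mu_c=\frac{4^{-(n-1)/R}}{\sqrt{2en}}.$$
Above this level, the prior is close in total variation to a prior with independent columns. Below it, the two priors are asymptotically singular and the lost signs can be recovered exactly, up to their obvious symmetries. When $R\to\infty$, the transition has relative width $1/R$ and a Gaussian profile. The condition $R=o(\sqrt n)$ for approximate independence is optimal.

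## 1 Introduction

A partition of $n$ points into $R$ clusters can be encoded by an $n\times R$ matrix whose columns are both non-negative and orthonormal. To promote these two properties in a generalized Bayesian procedure, Chrétien and Guedj [2019] draw a latent matrix $O$ uniformly from the Stiefel manifold and set
$$U=|O|+\mu G,$$
where $G$ has independent standard Gaussian entries. Their sampler accordingly carries a variable on the manifold.

The folding map $O\mapsto|O|$ does not preserve orthogonality: the scalar product of two columns of $|O|$ tends to $2/\pi$. Nevertheless, $|O|$ is a very special matrix, since some choice of signs makes it satisfy $\binom R2$ equations. This paper determines how much noise is needed to erase that information.

### 1.1 Historical background

The approximation of Haar orthogonal matrices by independent variables is a classical subject. A $p\times q$ block is close in total variation to a Gaussian matrix when $pq=o(n)$, and this order is sharp [Jiang, 2006; Jiang and Ma, 2019; Stewart, 2020]. These results concern signed entries and do not cover even one full column. We observe $R$ full columns, so the approximation has to come from the loss of the signs.

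For $R=2$, looking for signs which make two given columns orthogonal is a number partitioning problem. The optimal imbalance of $n$ random numbers has order $\sqrt n\,2^{-n}$ [Karmarkar et al., 1986; see also Borgs et al., 2001]. For $n$ Gaussian vectors in dimension $m=o(n)$, it has order $\sqrt n\,2^{-n/m}$ [Costello, 2009; Turner et al., 2020]. The closest work to ours is that of Kızıldağ [2023], who plants an exceptionally good partition of Gaussian numbers and determines the order of the best competing partition. Planted and unplanted models have also been compared for the symmetric perceptron [Abbe et al., 2021; Perkins and Xu, 2021].

In these balancing problems, the constraints are linear in one vector of signs, and different constraints use independent data. Here, $\binom R2$ quadratic constraints share the same $R$ random columns and the same $R$ vectors of signs. When all the magnitudes are equal, the solutions are partial Hadamard matrices, whose enumeration by Fourier analysis goes back to de Launey and Levin [2010].

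### 1.2 Our contribution

Theorem 1 compares the folded prior with a prior whose columns are independent. It gives the critical noise level with its exact constant, the profile of the transition, and the critical order of $R$. Theorem 2 shows that the same noise level governs the recovery of the latent signs. Corollary 3 computes the distance from a random non-negative matrix to the folded manifold. To our knowledge, none of these thresholds was known for three or more columns.

We use the standard comparison between planted and uniform models [Achlioptas and Coja-Oghlan, 2008], together with a truncated second moment. The main new ingredient is Lemma 5, a bound on the joint density of the Gram matrices of two signings of one matrix. It is precise enough to cover the whole range $R=o(\sqrt n)$.

The results are stated in Section 2, and the procedures which attain them are described in Section 3. Sections 4 and 5 contain the proofs.

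### 1.3 Notation

We write $\mathbb O_{n,R}$ for the set of $n\times R$ matrices with orthonormal columns. Absolute values, signs and the product $\odot$ act entrywise. Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The total variation distance $d_{TV}$ takes values in $[0,1]$, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$. The constants $c,C>0$ may change from line to line.

Set $D=\binom R2$. For a matrix $W$ with columns $w_1,\dots,w_R$, let
$$\gamma(W)=(\langle w_k,w_l\rangle)_{l<k}\in\mathbb R^D.$$
Let $\mathcal S$ be the set of matrices $\epsilon\in\{-1,1\}^{n\times R}$ modulo sign changes of whole rows and columns. It has $2^{(n-1)(R-1)}$ elements, and $\|\gamma(\epsilon\odot W)\|$ depends only on the class $[\epsilon]$. The trivial class is $[1]$.

## 2 Folding the Stiefel manifold

### 2.1 Model

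Let $R\in\{2,\dots,n\}$ and $\mu>0$ depend on $n$. Let $O$ be uniform on $\mathbb O_{n,R}$. Let $V$ have $R$ independent columns, each uniform on the unit sphere of $\mathbb R^n$. With $G$ an independent standard Gaussian matrix, define
$$\pi_\mu=\text{law of }|O|+\mu G,\qquad \pi^0_\mu=\text{law of }|V|+\mu G.$$
The first law is the prior of Chrétien and Guedj. The second is the product of its column marginals. We measure the noise on the scale
$$x_n=R\log\frac{\mu}{\mu_c},\qquad \mu_c=\frac{4^{-(n-1)/R}}{\sqrt{2en}}.$$

### 2.2 A sharp threshold

**Theorem 1.**

1. *If $R^2/n\to0$ and $x_n\to+\infty$, then $d_{TV}(\pi_\mu,\pi^0_\mu)\to0$.*
2. *If $x_n\to-\infty$, then $d_{TV}(\pi_\mu,\pi^0_\mu)\to1$.*
3. *If $R^2/n\to0$, $R\to\infty$ and $x_n\to x\in\mathbb R$, then $d_{TV}(\pi_\mu,\pi^0_\mu)\to\Phi(-x)$.*
4. *Assume that $\mu=O(n^{-1/2})$. If $R^2/n\to\infty$, then $d_{TV}(\pi_\mu,\pi^0_\mu)\to1$. If $\liminf R^2/n>0$, then $\liminf d_{TV}(\pi_\mu,\pi^0_\mu)>0$.*

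The condition $\mu=O(n^{-1/2})$ says that the noise does not swamp the entries of $O$. Under this condition, and when $R\to\infty$, the columns of the prior are asymptotically independent if and only if $R=o(\sqrt n)$ and $x_n\to+\infty$.

The threshold is extremely small: for $n=1000$ and $R=10$, the formula gives $\mu_c\approx10^{-62}$. Without folding, a single scalar product would separate the two laws whenever $\mu=o(n^{-1/2})$.

Theorem 1 concerns typical draws. A generalized posterior may concentrate on a set of tiny prior mass, where the two priors can differ, and we make no claim about such sets. We also do not compute the limiting distance in the two remaining critical regimes, namely $R^2\asymp n$, and bounded $R$ with $\mu\asymp\mu_c$.

### 2.3 Recovering the latent variable

Sign changes of rows and columns preserve both $|O|$ and the law of $O$, so only the class $[\operatorname{sign}O]$ can be estimated. Let $p_n^*$ be the largest probability with which an estimator based on $U=|O|+\mu G$ returns this class.

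**Theorem 2.** *Assume that $R^2/n\to0$.*

1. *If $x_n\to-\infty$, then $p_n^*\to1$.*
2. *If $R\to\infty$ and $x_n\to x\in\mathbb R$, then $p_n^*\to\Phi(-x)$.*
3. *If $x_n\to+\infty$, then $p_n^*\to0$. Moreover, every estimator $\hat\sigma(U)\in\{-1,1\}^n$ satisfies*
$$\frac1n\sum_{i=1}^n\hat\sigma_i\operatorname{sign}(O_{i1}O_{i2})\to0\quad\text{in probability.}$$

This is an all-or-nothing transition of the kind studied by Reeves et al. [2019]. Once exact recovery fails, even the relative signs of two columns cannot be predicted better than by chance.

The proof also shows how densely the folded manifold fills the set of non-negative matrices with unit columns.

**Corollary 3.** *If $R\to\infty$ and $R^2/n\to0$, then*
$$\min_{O\in\mathbb O_{n,R}}\big\||V|-|O|\big\|_F=(1+o_{\mathbb P}(1))\,\frac{R}{2\sqrt{en}}\,4^{-n/R}.$$

## 3 A decoder and two tests

Let $\bar U$ be $U$ with its columns normalised. The decoder returns a class minimising $\|\gamma(\epsilon\odot\bar U)\|$ over $\mathcal S$. The first test decides in favour of $\pi_\mu$ when this minimum is below a level slightly smaller than
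$$r_c=\mu_c\sqrt{2D}=4^{-(n-1)/R}\sqrt{D/(en)}.$$
Both procedures use exhaustive search.

The second test is used for large $R$ and takes $O(nR)$ operations. It detects the negative correlation between squared entries in a row of $O$, through the statistic
$$T(U)=\sum_{i=1}^n\sum_{k\ne l}\xi_{ik}\xi_{il},\qquad \xi_{ik}=nU_{ik}^2-1-n\mu^2.\tag{1}$$

## 4 Proof of Theorem 1

We first express the likelihood ratio as a count of signings, and then bound the second moment of this count. Part 4 is proved separately in Section 4.7.

### 4.1 Projections of a uniform vector

Let $\theta$ be uniform on the unit sphere of a Euclidean space of dimension $f$. We use two standard facts.

**(F1)** Let $B$ have $m\le f-3$ linearly independent columns in this space. The density of $B^\top\theta$ at $y$ is
$$c_{f,m}\,J^{-1}\rho^{f-m-2},\qquad c_{f,m}=\frac{\Gamma(f/2)}{\pi^{m/2}\,\Gamma((f-m)/2)}\le\Big(\frac f{2\pi}\Big)^{m/2}.$$
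Here $J=\det(B^\top B)^{1/2}$ and $\rho^2=(1-\|z\|^2)_+$, where $z$ is the shortest solution of $B^\top z=y$. Given $B^\top\theta=y$, the vector $\theta$ is uniform on the sphere of centre $z$ and radius $\rho$ in $z+\ker B^\top$. If $R^2=O(n)$ and $m\le2R$, Stirling's formula gives
$$c_{n,m}=\Big(\frac n{2\pi}\Big)^{m/2}\exp\Big(-\frac{m^2}{4n}+O\Big(\frac Rn\Big)\Big).\tag{2}$$

**(F2)** The squared norm $X$ of the projection of $\theta$ on a subspace of dimension $s$ has law $\mathrm{Beta}(s/2,(f-s)/2)$. Multiplying $X$ by an independent $\chi^2_f$ variable gives a $\chi^2_s$ variable. By Jensen's inequality, $\mathbb E\psi(X)\le\mathbb E\psi(\chi^2_s/f)$ for every convex $\psi$ on $[0,\infty)$.

### 4.2 Reduction to a counting problem

In this subsection, $R^2=O(n)$. Let $\mathbb Q$ be the law of $V$, and define
$$\mathbb P_r=\mathbb Q(\,\cdot\mid\|\gamma\|\le r),\qquad N_r(W)=\#\{[\epsilon]\in\mathcal S:\|\gamma(\epsilon\odot W)\|\le r\},$$
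$$\Lambda(r)=\mathbb E_{\mathbb Q}N_r=|\mathcal S|\,\mathbb Q(\|\gamma\|\le r).$$
For a law $\mathbb P$ on matrices, write $|\mathbb P|$ for its image under folding. Under $\mathbb Q$, the signs are uniform and independent of the magnitudes. Hence
$$\frac{d|\mathbb P_r|}{d|\mathbb Q|}=\frac{N_r}{\Lambda(r)}.\tag{3}$$
For the same reason, under $\mathbb P_r$ and given $|W|$, the class $[\operatorname{sign}W]$ is uniform on $N_r$ candidates.

Put $x(r)=R\log(r/r_c)$. We only need radii with $x(r)\le\log n$. For large $n$, they satisfy
$$r\le n\,4^{-n/R}\le e^{-c\sqrt n}.\tag{4}$$
Apply (F1) to each column of $V$ in turn, with $B$ formed by the preceding columns. On $\{\|\gamma\|\le r\}$, both $J$ and $\rho$ equal $1+O(r^2)$. The density of $\gamma(V)$ on this ball is therefore uniformly $(1+o(1))g_0$, where
$$g_0=\prod_{j=0}^{R-1}c_{n,j}.$$
The ball has volume of order $D^{-1/2}(2\pi e/D)^{D/2}r^D$, and $|\mathcal S|=4^{(n-1)D/R}$. With (2), this gives
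$$\log\Lambda(r)=\frac{R-1}2\Big(x(r)+O\Big(\frac{R^2}n+\frac{\log R}R\Big)\Big).\tag{5}$$

Introduce the random radius $\mathbf r=\mu\,(2\chi^2_{D+2})^{1/2}$ and the mixture $\bar{\mathbb P}=\mathbb E\,\mathbb P_{\mathbf r}$. Then
$$x(\mathbf r)=x_n+\zeta_n,\qquad\zeta_n=\frac R2\log\frac{\chi^2_{D+2}}D.\tag{6}$$
The sequence $\zeta_n$ is tight, and it converges in law to $N(0,1)$ if $R\to\infty$.

**Lemma 4.** *Assume that $x_n\le\log n$. Let $L$ be an independent diagonal matrix with i.i.d. $N(1,\mu^2)$ diagonal entries. The law of $(\operatorname{sign}O,\,|O|+\mu G)$ is at total variation distance $o(1)$ from that of $(\operatorname{sign}W,\,|W|L)$, where $W\sim\bar{\mathbb P}$. The same holds with $V$ in place of $O$ and $\mathbb Q$ in place of $\bar{\mathbb P}$.*

*Proof.* We have $\mu\le e^{-c\sqrt n}$. The matrix $G'=\operatorname{sign}(O)\odot G$ is standard Gaussian and independent of $O$. Let $Y=O+\mu G'$. By a union bound, with probability $1-o(1)$ all the entries of $|O|$ exceed $n^{-3}$ and $\operatorname{sign}Y=\operatorname{sign}O$. In that case $|Y|=|O|+\mu G$. It thus suffices to compare $Y$ with $WL$.

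Both laws are invariant under left multiplication by orthogonal matrices. Their distance is therefore the distance between the laws of their Gram matrices. We describe a Gram matrix by the column norms $\ell_k$ and the cosines $y_{kl}$.

To compute the law of $Y^\top Y$, we may take $O$ to be the first $R$ columns of $I_n$. Taylor's formula gives
$$\Big(\frac{\ell_k-1}\mu,\ \frac{y_{kl}}{\sqrt2\,\mu}\Big)=Z+F(G'),\qquad Z=\Big(G'_{kk},\ \frac{G'_{kl}+G'_{lk}}{\sqrt2}\Big).$$
The vector $Z$ is standard Gaussian, and $F$ and its first derivatives are $O(\mu n^C)$ on $\{\|G'\|_F\le2n\}$.

Condition on the component of $G'$ orthogonal to $Z$, which has norm at most $n$ with probability $1-o(1)$. On the ball $\{\|Z\|\le n\}$, the map $Z\mapsto Z+F$ is injective, has Jacobian $1+o(1)$, and changes the Gaussian density by a factor $1+o(1)$. So, up to $o(1)$ in total variation, the norms are distributed as $L$ and the cosines form an independent $N(0,2\mu^2I_D)$ vector.

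This Gaussian law is the uniform law on a ball of random radius $\mathbf r$, because the first $D$ coordinates of a uniform unit vector in $\mathbb R^{D+2}$ are uniform on the unit ball. We have $\mathbf r\le e^{-c\sqrt n}$ with probability $1-o(1)$, and the density of $\gamma(V)$ is $(1+o(1))g_0$ on such balls. This proves the first claim.

For the second claim, the normalised columns of $V+\mu G'$ have law $\mathbb Q$. They are independent of the column norms, which have the same law as above. ∎

When $L$ has a positive diagonal, $|W|L$ determines $|W|$ and $L$. Consequently,
$$d_{TV}(\pi_\mu,\pi^0_\mu)=d_{TV}(|\bar{\mathbb P}|,|\mathbb Q|)+o(1).\tag{7}$$

### 4.3 Bounding the joint density of two signings

In Sections 4.3 to 4.5, we assume that $R^2=o(n)$ and that $n$ is large. All estimates are uniform over $r>0$ with $x(r)\le\log n$.

For a sign matrix with columns $\epsilon_k$, set
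$$q_{kl}=\frac{\langle\epsilon_k,\epsilon_l\rangle}n,\qquad d_{kl}=\frac n2(1-|q_{kl}|),\qquad h=20R.$$
The number $d_{kl}$ is the Hamming distance from $\epsilon_k$ to $\{\epsilon_l,-\epsilon_l\}$. It satisfies the triangle inequality and depends only on $[\epsilon]$.

For a set $H$ of pairs of columns, let $\gamma_H$ collect the corresponding coordinates of $\gamma$, and put
$$\omega_H(\epsilon)=\prod_{\{k,l\}\in H}(1-q_{kl}^2)^{-4}.$$
We write $\omega$ when $H$ contains all pairs.

**Lemma 5.** *Suppose that $d_{kl}\ge h$ for every pair in $H$. Then $(\gamma(V),\gamma_H(\epsilon\odot V))$ has a density bounded by*
$$e^{CR^2}(n/2\pi)^{(D+|H|)/2}\,\omega_H(\epsilon).$$
*If $H$ contains all pairs, the density is bounded by $e^{CR^2/n}g_0^2\,\omega(\epsilon)$.*

*Proof.* **Step 1: exposing the columns.** Let $\Sigma_k=\operatorname{diag}(\epsilon_k)$. The coordinates which pair column $k$ with an earlier column form the vector $B_k^\top v_k$. Here $B_k$ has the columns $v_l$ for $l<k$, and $\Sigma_k\Sigma_lv_l$ for those $l<k$ with $\{k,l\}\in H$. Let $m_k\le2(k-1)$ be their number. By (F1), the density at $y=(y_2,\dots,y_R)$ is
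$$\prod_kc_{n,m_k}\cdot\mathbb E_y\Big[\prod_k\rho_k^{\,n-m_k-2}J_k^{-1}\Big].\tag{8}$$
Under $\mathbb E_y$, the vectors $v_k$ are drawn successively, each uniformly among the unit vectors with $B_k^\top v_k=y_k$. The integrand is zero if some $\rho_k$ vanishes. The estimates below also show, by induction on $k$, that $J_k>0$ almost surely, so that (F1) applies.

For $l\le k$, define
$$E_{kl}=\operatorname{span}\{v_i,\ \Sigma_k\Sigma_iv_i:\ i<l\},$$
and let $\Pi_{kl}$ be the projection on $E_{kl}^\perp$. For $l<k$ with $\{k,l\}\in H$, let $a_{kl}$ be the area of the parallelogram spanned by $\Pi_{kl}v_l$ and $\Pi_{kl}\Sigma_k\Sigma_lv_l$. For the other pairs, let $a_{kl}=\|\Pi_{kl}v_l\|$. Gram–Schmidt orthogonalisation gives $J_k\ge\prod_{l<k}a_{kl}$. Note that $a_{kl}$ depends only on $v_1,\dots,v_l$.

Fix $l<k$, put $j=l-1$, and condition on $v_1,\dots,v_j$. Then $v_l=z+\rho_l\theta$, where $z\in E_{ll}$ and $\theta$ is uniform on the unit sphere of $F=\ker B_l^\top$. This space contains $E_{ll}^\perp$ and has dimension $f=n-m_l$. We claim that
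$$\Big\|\frac{\rho_l^2}{a_{kl}}\Big\|_{L^R}\le\beta_{kl}:=\begin{cases}(1-q_{kl}^2)^{-4}\,e^{(3j-m_l+C)/n}&\text{if }\{k,l\}\in H,\\ 2&\text{otherwise.}\end{cases}\tag{9}$$

**Step 2: a lower bound on the area.** Let $\{k,l\}\in H$, and put $q=q_{kl}$ and $\Delta=\Sigma_k\Sigma_l$. The two eigenspaces of $\Delta$ have dimensions $n_\pm=n(1\pm q)/2\ge20R$.

Project $E_{ll}$ on each eigenspace, enlarge each image to dimension $2j$ within that eigenspace, and let $M$ be their sum. The space $M$ has dimension $4j$ and is invariant under $\Delta$. It contains $E_{ll}$, hence also $E_{kl}$ and $\Delta E_{kl}$.

The spaces $E_{kl}$ and $E_{ll}$ share the generators $v_i$. The spaces $\Delta E_{kl}$ and $E_{ll}$ share the generators $\Sigma_l\Sigma_iv_i$. Each of the two sums therefore has dimension at most $3j$, and we can choose subspaces $M_1,M_2\subset M$ of dimension $j$ with
$$M_1\perp E_{kl}+E_{ll},\qquad M_2\perp\Delta E_{kl}+E_{ll}.$$
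The spaces $M^\perp$, $M_1$ and $M_2$ lie in $F$ and are orthogonal to $z$.

Let $X_\pm$ be the squared norms of the projections of $\theta$ on the two eigenspaces of $\Delta$ inside $M^\perp$. Let $Y_1,Y_2$ be the squared norms of its projections on $M_1,M_2$. Set
$$Z=1-X_+-X_-,\qquad\tau=\frac{X_+-X_-}{X_++X_-},\qquad Y=\frac{Y_1+Y_2}2\le Z.$$

Split $E_{kl}^\perp$ into $M^\perp$ and $M\cap E_{kl}^\perp$. The Gram matrix of $\rho_l^{-1}(\Pi_{kl}v_l,\Pi_{kl}\Delta v_l)$ splits accordingly as $\mathcal A+\mathcal B$. The matrix $\mathcal A$ has eigenvalues $2X_\pm$. The matrix $\mathcal B$ is positive semi-definite, and $\operatorname{tr}\mathcal B\ge2Y$ because $M\cap E_{kl}^\perp$ contains both $M_1$ and $\Delta M_2$.

For such $2\times2$ matrices, $\det(\mathcal A+\mathcal B)\ge\det\mathcal A+\lambda_{\min}(\mathcal A)\operatorname{tr}\mathcal B$. Thus
$$\frac{a_{kl}^2}{\rho_l^4}\ge(1-Z)^2(1-\tau^2)\big(1+2Y(1-|\tau|)\big).$$
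Using $\frac12\log(1+2u)\ge u-u^2$ for $u\ge0$, and $Y|\tau|\le Y^2+\tau^2/4$, we obtain
$$\frac{\rho_l^2}{a_{kl}}\le(1-Z)^{-1}\cdot e^{-Y}\cdot e^{2Z^2}\cdot(1-\tau^2)^{-1}.\tag{10}$$

**Step 3: moments.** We bound each factor of (10) in $L^p$, with $p=4R$, using $R^2/n^2\le1/n$. The variable $Z$ corresponds to a subspace of $F$ of dimension $b=4j-m_l$. The beta integral gives
$$\mathbb E(1-Z)^{-p}=\prod_{i=1}^p\frac{f-2i}{f-b-2i}\le e^{p(b+C)/n}.\tag{11}$$
By convexity and (F2),
$$\mathbb Ee^{-pY}\le(1+2p/f)^{-j/2}\le e^{p(-j+C)/n},$$
$$\mathbb Ee^{2pZ^2}\le1+2p\,\mathbb E[Z^2e^{2pZ}]\le1+2p\,\frac{b(b+2)}{f^2}\Big(1-\frac{4p}f\Big)^{-b/2-2}\le e^{Cp/n}.$$
Finally, $(1+\tau)/2$ has law $\mathrm{Beta}(s_+/2,s_-/2)$, where $s_\pm=n_\pm-2j$. With $s=s_++s_-$,
$$\mathbb E(1-\tau^2)^{-p}=\prod_{i=1}^p\frac{(s-4i+2)(s-4i)}{4(s_+-2i)(s_--2i)}.$$
We have $(s-4i)^2=4(s_+-2i)(s_--2i)+(n_+-n_-)^2$ and $s_\pm-2i\ge n_\pm/2$. Each factor is therefore at most
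$$\Big(1+\frac Cn\Big)\Big(1+\frac{4q^2}{1-q^2}\Big)\le e^{C/n}(1-q^2)^{-4}.$$
Hölder's inequality now proves (9) for the pairs in $H$.

For a pair outside $H$, project on $(E_{kl}+E_{ll})^\perp\subset F$. This gives $a_{kl}\ge\rho_l\sqrt{1-Z'}$, where $Z'$ corresponds to a subspace of $F$ of dimension at most $3j$. The computation in (11) then gives (9).

**Step 4: conclusion.** Since $\rho_l\le1$ and $n-m_l-2\ge2R$, Hölder's inequality and (9) yield
$$\mathbb E_y\Big[\rho_l^{\,n-m_l-2}\prod_{k>l}a_{kl}^{-1}\ \Big|\ v_1,\dots,v_{l-1}\Big]\le\prod_{k>l}\beta_{kl}.$$
Integrating from $l=R$ down to $l=1$, we bound (8) by $\prod_kc_{n,m_k}\prod_{l<k}\beta_{kl}$. This proves the first assertion.

If $H$ contains all pairs, then $m_{j+1}=2j$. By (2), $c_{n,2j}/c_{n,j}^2=\exp(-j^2/(2n)+O(R/n))$. The bound becomes
$$g_0^2\,\omega(\epsilon)\exp\Big(\frac1n\sum_{j=0}^{R-1}\Big[(R-1-j)j-\frac{j^2}2\Big]+\frac{CR^2}n\Big).$$
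The cubic terms cancel: the sum equals $-R(R-1)/4$. This proves the second assertion. ∎

Let $A_\epsilon$ be the event $\{\|\gamma(\epsilon\odot W)\|\le r\}$. We integrate Lemma 5 over a product of two balls and divide by $\mathbb Q(\|\gamma\|\le r)$. If all the $d_{kl}$ are at least $h$, this gives
$$\mathbb P_r(A_\epsilon)\le(1+o(1))\frac{\Lambda(r)}{|\mathcal S|}\,\omega(\epsilon).\tag{12}$$
For a general $H$ as in Lemma 5, with $m=|H|\ge1$, the second ball has volume at most $(2\pi e/m)^{m/2}r^m$. Since $r\le n^{1/R}r_c$,
$$\mathbb P_r(A_\epsilon)\le e^{CR^2}\Big(\frac Dm\Big)^{m/2}n^{m/R}\,4^{-(n-1)m/R}\,\omega_H(\epsilon)\le e^{o(n)}\,4^{-n|H|/R}\,\omega_H(\epsilon).\tag{13}$$

### 4.4 Control of small sign changes

Lemma 5 does not cover pairs of nearly equal sign vectors. The next lemma excludes large groups of them.

Let $k_0=\min(R,\lceil\log n\rceil)$. A *cloud* is a family of sign vectors $(\epsilon_k)_{k\in K}$, indexed by a set $K\subset\{1,\dots,R\}$, such that
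$$|K|\ge k_0\qquad\text{and}\qquad1\le\max_{k,l\in K}d_{kl}\le4h.$$
Let $\mathcal G_r$ be the set of matrices $W$ for which no cloud satisfies
$$|\langle\epsilon_k\odot w_k,\epsilon_l\odot w_l\rangle|\le r\quad\text{for all distinct }k,l\in K.\tag{14}$$
This set is invariant under sign changes of the rows and columns of $W$.

**Lemma 6.** *We have $\mathbb P_r(\mathcal G_r)=1-o(1)$.*

*Proof.* By left invariance, $O=W(W^\top W)^{-1/2}$ is uniform on $\mathbb O_{n,R}$ under $\mathbb P_r$. Also, $\|W-O\|_F\le\sqrt2\,r$.

Call a matrix *regular* if all its entries have absolute value at least $n^{-3}$, and every submatrix with at most $4hR$ rows has operator norm at most $1/2$. Regularity passes to subsets of columns.

The matrix $O$ is regular with probability $1-o(1)$. The condition on the entries follows from a union bound. For the other condition, represent $O$ as $X(X^\top X)^{-1/2}$, with $X$ standard Gaussian. For a fixed set $I$ of rows, each of the events
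$$\|X_I\|>\sqrt{|I|}+\sqrt R+s,\qquad s_{\min}(X)<\sqrt n-\sqrt R-s$$
has probability at most $e^{-s^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $s=\sqrt n/8$. As $4hR=o(n)$, there are only $e^{o(n)}$ sets $I$ to consider.

Now fix a cloud. After changing signs of rows and columns, one of its vectors $\epsilon_{k_*}$ is identically $1$, and each set $S_k=\{i:\epsilon_{ik}=-1\}$ has at most $4h$ elements. Their union $I$ has size $m\in[1,4hR]$. Since $|\langle w_k,w_l\rangle|\le r$, condition (14) implies
$$\Big|\sum_{i\in S_k\triangle S_l}O_{ik}O_{il}\Big|\le4r\qquad(k,l\in K).\tag{15}$$

There is a set $K'\subset K$, with $k_*\in K'$ and $|K\setminus K'|\ge|K|/4$, such that
$$\Big|\bigcup_{l\in K'}(S_k\triangle S_l)\Big|=\Big|S_k\cup\bigcup_{l\in K'}S_l\Big|\ge\frac m2\qquad\text{for all }k\in K\setminus K'.$$
If $|K|=2$, take $K'=\{k_*\}$. Otherwise, split $K\setminus\{k_*\}$ into two nearly equal halves, and add to $k_*$ a half whose sets cover at least half of $I$.

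Put $u=\lceil m/(16h)\rceil$ and fix $k\in K\setminus K'$. Each set $S_k\triangle S_l$ has at most $8h$ elements. We can therefore choose $u$ indices $l\in K'$ successively, so that each set $S_k\triangle S_l$ contains a row outside the earlier ones. Let $B$ have the corresponding columns $1_{S_k\triangle S_l}\odot o_l$. It has a triangular $u\times u$ submatrix whose diagonal consists of entries of $O$. By the Cauchy–Binet formula, $\det(B^\top B)^{1/2}\ge n^{-3u}$ if the columns indexed by $K'$ are regular.

Expose the columns in $K'$ first, and then those in $K\setminus K'$ one at a time. Given the exposed columns, $o_k$ is uniform on the unit sphere of their orthogonal complement. If they are regular, the projection on this complement retains at least $3/4$ of the squared norm of every vector supported on $I$. By (F1), the conditional density of $B^\top o_k$ is then at most $n^{4u}$. By (4), the $u$ selected constraints hold with conditional probability at most $(8rn^4)^u\le2^{-nu/R}$. With $\kappa=|K|$, we obtain
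$$\mathbb P_r\big(O\text{ is regular and (15) holds}\big)\le2^{-nu\kappa/(4R)}.$$

The number of normalised clouds with given $\kappa$ and $u$ is at most $R^\kappa(n+1)^{16hu}2^{16hu\kappa}$. Its logarithm is at most $CuR(\kappa+\log n)$. Since $\kappa\ge k_0$, the ratio of this quantity to $nu\kappa/R$ is at most $C(R^2+R\log n)/n=o(1)$. The union bound over all clouds is therefore at most $\sum_{u,\kappa\ge1}2^{-nu\kappa/(8R)}=o(1)$. ∎

### 4.5 Combining the lemmas

**Proposition 7.** *We have*
$$\sum_{[\epsilon]\ne[1]}\mathbb P_r(\mathcal G_r\cap A_\epsilon)\le(1+o(1))\Lambda(r)+o(1),\tag{16}$$
$$\sum_{[\epsilon]\ne[1]}q_{12}^2\,\mathbb P_r(\mathcal G_r\cap A_\epsilon)\le o(1)\Lambda(r)+o(1),\tag{17}$$
*and*
$$d_{TV}(|\mathbb P_r|,|\mathbb Q|)\le\Lambda(r)^{-1/2}+o(1).\tag{18}$$

*Proof.* We first average the weight $\omega$. Let $q$ be the mean of $n$ independent uniform signs. Splitting at $|q|=1/2$, and using $1-q^2\ge1/n$ when $|q|<1$, we get
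$$\mathbb E\big[(1-q^2)^{-4R};\,|q|<1\big]\le\mathbb Ee^{8Rq^2}+2n^{4R}e^{-n/8}\le1+CR/n.$$
Let $\epsilon$ be a uniform sign matrix, and let $\mathcal E$ be the event that $|q_{kl}|<1$ for all $k\ne l$. Exposing the columns and applying Hölder's inequality to each gives
$$\mathbb E[\omega;\mathcal E]\le(1+CR/n)^R=1+o(1).\tag{19}$$
The same bound holds with fewer than $R$ columns. Since $\omega\ge1$ and $\mathbb P(\mathcal E)\to1$, we also have
$$\mathbb E[q_{12}^2\,\omega;\mathcal E]\le1/n+\mathbb E[\omega-1;\mathcal E]=o(1).\tag{20}$$

Now consider a class $[\epsilon]\ne[1]$ for which $\mathcal G_r\cap A_\epsilon$ is not empty. Choose a maximal set of columns, called *centres*, whose pairwise distances $d_{kl}$ are at least $2h$. Let $t$ be their number. Attach every other column to a centre at distance less than $2h$. Each resulting group has diameter less than $4h$. By the definition of $\mathcal G_r$, every group with at least $k_0$ columns has diameter zero. In particular, $t=1$ would force $[\epsilon]=[1]$.

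The classes with $t=R$ contribute at most $(1+o(1))\Lambda(r)$ to (16) and $o(1)\Lambda(r)$ to (17), by (12), (19) and (20).

Suppose that $2\le t\le R-1$, and set $\nu=\min(t-1,R-t)$. Each remaining column is at distance less than $h$ from at most one centre. Let $H$ consist of all pairs of centres and, for each remaining column, of $t-1$ pairs joining it to centres at distance at least $h$. Then $|H|=(t-1)(2R-t)/2$, so
$$4^{-n|H|/R}=2^{-n(t-1)}\,2^{-n(t-1)(R-t)/R}\le2^{-n(t-1)}\,2^{-n\nu/3}.$$
We sum (13) using the following counts.

- There are at most $R^R$ choices of centres and attachments.
- At most $\min(R-t,tk_0)\le2\nu k_0$ columns are at positive distance from their centre. There are at most $2^R$ choices for this set of columns, and at most $(n+1)^{2h}$ possibilities for each of them, up to sign.
- The pairs with one end outside the centres contribute a factor at most $n^{4R\nu}$ to $\omega_H$.
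- By (19), the remaining factor of $\omega_H$, summed over the classes of the $n\times t$ matrix of centres, is at most $2\cdot2^{n(t-1)}$.

The first three items contribute $\exp(O(\nu R\log^2n))=e^{\nu\,o(n)}$. The total for a given $t$ is thus at most $e^{\nu\,o(n)}2^{-n\nu/3}$. Summing over $t$ gives $o(1)$, which proves (16) and (17).

For (18), let $N'_r\le N_r$ count only those classes which also satisfy $\epsilon\odot W\in\mathcal G_r$, and write $\Lambda=\Lambda(r)$. Both $\mathbb Q$ and $N_r$ are invariant under arbitrary sign changes. Lemma 6 and (16) therefore give
$$\mathbb E_{\mathbb Q}N'_r=(1-o(1))\Lambda,\qquad\mathbb E_{\mathbb Q}[N'_rN_r]=\Lambda\,\mathbb E_{\mathbb P_r}[N_r;\mathcal G_r]\le(1+o(1))(\Lambda+\Lambda^2).$$
Hence $\mathbb E_{\mathbb Q}(N'_r/\Lambda-1)^2\le2/\Lambda+o(1)$ and $\mathbb E_{\mathbb Q}(N_r-N'_r)/\Lambda=o(1)$. Together with (3), these bounds yield (18). ∎

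### 4.6 Assembling the elements

Under $\bar{\mathbb P}$, we have $N_{r_0}\ge1$ whenever $\mathbf r\le r_0$. Under $\mathbb Q$, this event has probability at most $\Lambda(r_0)$. If $R^2=O(n)$ and $x_n\le\log n$, then (7) gives
$$d_{TV}(\pi_\mu,\pi^0_\mu)\ge\mathbb P(\mathbf r\le r_0)-\Lambda(r_0)-o(1).\tag{21}$$
If $R^2=o(n)$ and $x_n\le\frac12\log n$, then $x(\mathbf r)\le\log n$ with probability $1-o(1)$. By (7), (18) and convexity,
$$d_{TV}(\pi_\mu,\pi^0_\mu)\le\mathbb E\min\{1,\Lambda(\mathbf r)^{-1/2}\}+o(1).\tag{22}$$

*Part 1.* Adding independent Gaussian noise cannot increase total variation distance. We may therefore decrease $\mu$ and assume that $x_n\to\infty$ with $x_n\le\frac12\log n$. By (5) and (6), $\Lambda(\mathbf r)\to\infty$ in probability, and (22) tends to zero.

*Part 2.* By passing to subsequences, we may assume that $R^2=O(n)$ or that $R^2/n\to\infty$. In the first case, apply (21) with $x(r_0)=x_n/2$, and use (5) and (6). The second case follows from part 4, since eventually $\mu\le\mu_c\le n^{-1/2}$.

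*Part 3.* The error term in (5) is now $o(1)$, and $x(\mathbf r)$ converges in law to $N(x,1)$. The right-hand side of (22) thus tends to $\Phi(-x)$. Taking $x(r_0)=-\delta$ in (21) gives the lower bound $\Phi(-x-\delta)-o(1)$, for every $\delta>0$.

### 4.7 Control of the row statistic

We prove part 4 using the statistic (1). Write $X$ for either $O$ or $V$. Given $X$, the variables $\xi_{ik}$ are independent, with means $nX_{ik}^2-1$. Since $\mathbb E[O_{11}^2O_{12}^2]=1/(n(n+2))$,
$$\mathbb E_{\pi^0_\mu}T=0,\qquad\mathbb E_{\pi_\mu}T=-\frac{2nR(R-1)}{n+2}\le-\frac{R^2}2.$$

Haar measure on $SO(n)$ satisfies the Poincaré inequality $\operatorname{Var}\varphi\le(C/n)\,\mathbb E\|\nabla\varphi\|_F^2$ [Meckes, 2019, Chapter 5]. So do the uniform measure on the sphere and, because $\mu^2=O(1/n)$, the law of $\mu G$. This inequality passes to products and Lipschitz images, so it holds for both priors. The restriction to $SO(n)$ is harmless when $R=n$, since changing the sign of a column does not affect $|O|$.

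We have $\partial T/\partial U_{ik}=4nU_{ik}\sum_{l\ne k}\xi_{il}$ and $\mathbb EU_{ik}^4\le C/n^2$. Moreover,
$$\mathbb E\Big(\sum_{l\ne k}\xi_{il}\Big)^4\le CR^2.$$
To check this, first subtract the conditional means. What remains is a sum of conditionally independent centred variables with bounded fourth moments, which satisfies the bound. The sum of the conditional means satisfies it by independence when $X=V$, and by (F2) applied to a row when $X=O$.

By the Cauchy–Schwarz inequality, $\mathbb E\|\nabla T\|_F^2\le Cn^2R^2$. Thus $\operatorname{Var}T\le CnR^2$ under both priors, and Chebyshev's inequality gives
$$d_{TV}(\pi_\mu,\pi^0_\mu)\ge1-Cn/R^2.$$
If $R^2\ge cn$, then $\mathbb ET^2=O(R^4)$ under both priors. The inequality
$$\frac{R^4}4\le\big(\mathbb E_{\pi_\mu}T-\mathbb E_{\pi^0_\mu}T\big)^2\le2\,d_{TV}(\pi_\mu,\pi^0_\mu)\big(\mathbb E_{\pi_\mu}T^2+\mathbb E_{\pi^0_\mu}T^2\big)$$
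then keeps the distance away from zero. Theorem 1 is proved. ∎

## 5 Proof of Theorem 2 and Corollary 3

Extra noise cannot help an estimator, so for Theorem 2 we may assume that $x_n\le\frac12\log n$. By Lemma 4, it is enough to study the estimation of the signs of $W\sim\bar{\mathbb P}$ from $|W|$.

### 5.1 Control of the recovery probability

The decoder of Section 3 succeeds whenever $N_{\mathbf r}(W)=1$. By Lemma 6 and (16), $\mathbb P_r(N_r>1)\le2\Lambda(r)+o(1)$.

Conversely, suppose that the estimator is also told that $\mathbf r=r$. The true class is then uniform on $N_r$ candidates. By (3), the probability of success is at most $\mathbb E_{\mathbb P_r}[1/N_r]\le1/\Lambda(r)$. Therefore
$$1-\mathbb E\min\{1,2\Lambda(\mathbf r)\}-o(1)\le p_n^*\le\mathbb E\min\{1,1/\Lambda(\mathbf r)\}+o(1).$$
The three limits of $p_n^*$ follow from (5) and (6).

### 5.2 Control of the overlap

Assume that $x_n\to+\infty$, and again reveal $\mathbf r=r$. It suffices to treat radii with $x(r)\le\log n$ and $\Lambda=\Lambda(r)\to\infty$.

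Let $\sigma_i=\operatorname{sign}(W_{i1}W_{i2})$, and let $\sigma'$ be a conditionally independent copy of $\sigma$ given $|W|$. The matrix $\sigma\sigma^\top$ depends only on $[\operatorname{sign}W]$. Applying the Cauchy–Schwarz inequality to $\hat\sigma\hat\sigma^\top$ and $\mathbb E[\sigma\sigma^\top\mid|W|]$, we obtain
$$\Big(\mathbb E\frac{\langle\hat\sigma,\sigma\rangle^2}{n^2}\Big)^2\le\mathbb E\frac{\langle\sigma,\sigma'\rangle^2}{n^2}=\mathbb E_{\mathbb P_r}\Big[\frac1{N_r}\sum_{[\epsilon]\in\mathcal S}q_{12}^2\,1_{A_\epsilon}\Big].$$
The last integrand is at most $1$. For $\eta>0$, (3) gives $\mathbb P_r(N_r\le\eta\Lambda)\le\eta$. By Lemma 6 and (17), the last expectation is at most
$$\eta+o(1)+\frac{1+o(\Lambda)}{\eta\Lambda}=\eta+o(1).$$
Since $\eta$ is arbitrary, Theorem 2 follows. ∎

### 5.3 Distance to the folded manifold

We have
$$\min_{O\in\mathbb O_{n,R}}\big\||V|-|O|\big\|_F=\min_\epsilon\ \min_{O\in\mathbb O_{n,R}}\|\epsilon\odot V-O\|_F.$$
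The distance from a matrix $W$ with unit columns to $\mathbb O_{n,R}$ is $\|(W^\top W)^{1/2}-I\|_F$. It equals $(1+o(1))\|\gamma(W)\|/\sqrt2$ whenever either quantity tends to zero.

Markov's inequality gives $\mathbb Q(N_r\ge1)\le\Lambda(r)$, and (18) gives $\mathbb Q(N_r=0)\le\Lambda(r)^{-1/2}+o(1)$. Apply these bounds with $x(r)=-1$ and $x(r)=1$, respectively. By (5), with probability tending to one,
$$e^{-1/R}r_c\le\min_\epsilon\|\gamma(\epsilon\odot V)\|\le e^{1/R}r_c.$$
Since $r_c/\sqrt2\sim R\,4^{-n/R}/(2\sqrt{en})$, Corollary 3 follows. ∎
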